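\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\xrightarrow{\Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Largest Error in Estimating a Low-Rank Subspace under Two Moments and at Every Aspect Ratio}
\author{Claude}
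\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal of rank at most \(r\) is added to an \(N\times m\) matrix with independent, identically distributed entries of mean zero and variance one. The error is the squared norm of the part of the signal that the \(r\) leading left singular vectors miss. We find the first-order value of the largest error over all sizes of the signal. The formula holds for every such law, every fixed rank, all deterministic directions, and all \(N,m\to\infty\), and it depends on the noise only through its \(r\) largest singular values. Under a regularity condition on the tail, the value in rank one is the largest of \(N\), \(\sqrt{Nm}\), and the largest squared entry. It follows that Vianna's fourth-order tail condition is necessary for each sequence of directions separately, and that the exact order is \(2+2\beta\) when \(m\asymp N^{\beta}\) with \(0<\beta\le1\). We also obtain the limit law of the largest error for power tails that violate the condition.
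\end{abstract}

\noindent\textbf{Keywords:} random matrices; low-rank matrices; singular subspaces; heavy tails; aspect ratio.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 60B20; 15A18; 60G70; 62H25.

\section{Introduction}

Principal component analysis and matrix denoising estimate the column space of a low-rank signal by the span of the leading left singular vectors of the data. Whatever part of the signal lies outside this span is lost. Since the size of the signal is usually unknown, one wants to know the largest loss that any size can cause. Bounds that control this loss up to constant factors can be found in \cite{CZ,LHZ}.

Vianna \cite[Theorem~3.1]{V} determined the largest loss in rank one when \(N/m\to c\in(0,\infty)\) and the entries satisfy \(x^4\Pr\{|\Xi|>x\}\to0\): divided by \(m\), it converges to \(c\vee\sqrt c\). That theorem also shows that, without the tail condition, the convergence fails for coordinate directions, and that the loss diverges for regularly varying tails of order between two and four. It does not give the value of the loss in those cases, and it does not treat higher ranks or other aspect ratios. For a signal of fixed size and light-tailed noise, the singular vectors are described in \cite{BGN,Ding}, and in \cite{Feldman,BHH} for extreme aspect ratios. The largest singular values of the noise alone are studied in \cite{ABP,CP,DY,Han,HM}. Diaconu \cite{Diaconu} finds the largest eigenvalue of a heavy-tailed Wigner matrix with an added term of fixed size.

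First, we find the largest loss with no tail condition and no relation between \(N\) and \(m\), in every fixed rank. Each large singular value of the noise acts as a competing signal, and the worst signal hides \(j\) of its components just below the \(j\)-th competitor. Next, we express the answer through the largest entries of the noise. Finally, we deduce exact tail conditions, valid for each sequence of directions, and limit laws.

Several tools are borrowed. Schur complements are used as in \cite{BGN}, and overlaps are read from spectral measures as in \cite{Noiry}. The convergence of such measures under two moments goes back to \cite{BMP}. The treatment of large entries by resampling, combined with the universality theorem of \cite{BvH}, follows \cite{Han}. The new parts are an optimization over all signals that allows random scales and ties with the noise, and the observation that the rows of the noise are either regular or dominated by the most extreme one. This observation is what makes two moments enough at every aspect ratio.

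\section{Preliminaries}

\subsection{Matrix model and assumptions}

Let \(N=N_n\) and \(m=m_n\) both tend to infinity, and fix \(r\ge1\). Let \(Z=(\Xi_{ij})\) be an \(N\times m\) matrix of independent copies of a real variable \(\Xi\) with \(\E\Xi=0\) and \(\E\Xi^2=1\). The law of \(\Xi\) does not depend on \(n\). For deterministic \(U\in\R^{N\times r}\) and \(V\in\R^{m\times r}\) with orthonormal columns, put
\[
 Y(\Theta):=Z+U\Theta V^\top,\qquad \Theta\in\R^{r\times r}.
\]
We write \(\|\cdot\|\) for the operator norm, \(\lambda_j(\cdot)\) for the \(j\)-th largest eigenvalue, and ``w.h.p.'' for ``with probability tending to one''. Let \(T_1\ge T_2\ge\cdots\) be the ordered values of the \(\Xi_{ij}^2\), and let \(\mu\) be a median of \(\sum_{j\le m}\Xi_{1j}^2\). The weak law gives \(\mu/m\to1\). Set
\[
 b:=N\vee\sqrt{Nm},\qquad \pi(y):=\Pr\{\Xi^2>y\},\qquad
 h(y):=\frac{m}{y^2}\,\E\big[(\Xi^2\wedge y)^2\big].
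\]
The function \(h\) is continuous, nonincreasing, and tends to zero at infinity. Also \(m\pi(y)\le h(y)\).

\subsection{Singular vectors and the error}

Let \(\hat P(\Theta)\) be the projection onto \(r\) leading left singular vectors of \(Y(\Theta)\), with ties broken by any Borel rule. Define
\[
 \cL(\Theta):=\big\|(I-\hat P(\Theta))U\Theta V^\top\big\|_{\mathrm F}^2,
 \qquad \cL^*:=\sup_\Theta\cL(\Theta).
\]
For \(r=1\), the error studied in \cite{V} is \(\cL(\sqrt m\,\theta)/m\).

For \(\gamma,\kappa\ge0\) and \(y>\sqrt\kappa\), let
\[
 \phi_{\gamma,\kappa}(y):=\gamma+y+\frac{\kappa}{y},\qquad
 \cR_{\gamma,\kappa}(y):=\frac{\kappa+\gamma y}{\gamma+y}
 =\gamma+\frac{\kappa-\gamma^2}{\gamma+y}.
\]
For \(0\le y\le\sqrt\kappa\), let \(\phi_{\gamma,\kappa}(y):=\gamma+2\sqrt\kappa\) and \(\cR_{\gamma,\kappa}(y):=y\). For \(y_1\ge\dots\ge y_r\ge\sqrt\kappa\), put
\[
 \Phi_{\gamma,\kappa}(y_1,\dots,y_r):=r\gamma\;\vee\;
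 \max_{1\le j\le r}\Big\{jy_j+(r-j)\big(\gamma\vee\cR_{\gamma,\kappa}(y_j)\big)\Big\}.
\]
These three functions are jointly continuous in \((\gamma,\kappa,y)\) and Lipschitz in \(y\), with constants depending only on \(r\). Each is divided by \(L\) when \((\gamma,\kappa,y)\) is replaced by \((\gamma/L,\kappa/L^2,y/L)\).

Finally, define \(s_j\ge\sqrt{Nm}\) and \(\Lambda\) by
\[
 \phi_{N,Nm}(s_j)=\big(\lambda_j(ZZ^\top)-\mu\big)\vee\big(N+2\sqrt{Nm}\big),
 \qquad \Lambda:=N\vee s_1 .
\]
One may think of \(s_j\) as the squared size of a signal that would produce the \(j\)-th singular value of the noise. Note that
\begin{equation}\label{eq:Lambda}
 \Lambda\ge b,\qquad \lambda_1(ZZ^\top)-\mu\le3\Lambda .
\end{equation}

\section{Main results}

Part (a) of the theorem needs no further assumption. Parts (b) and (c) make it explicit.

\begin{theorem}\label{thm:main}
The following statements hold for every deterministic sequence \(U,V\).

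\smallskip\noindent
\textup{(a)} We have
\begin{equation}\label{eq:main}
 \frac{\cL^*}{\Phi_{N,Nm}(s_1,\dots,s_r)}\toP1 .
\end{equation}
If \(r=1\), the denominator is \(\Lambda\), and for every \(\eps>0\), w.h.p.\ all \(\theta\ge0\) satisfy
\begin{equation}\label{eq:curve}
 \begin{aligned}
 \cL(\theta)&\ge(1-\eps)\theta^2&&\text{if }\theta^2\le s_1-\eps\Lambda,\\
 \big|\cL(\theta)-\cR_{N,Nm}(\theta^2)\big|&\le\eps\Lambda&&\text{if }\theta^2\ge s_1+\eps\Lambda .
 \end{aligned}
\end{equation}

\smallskip\noindent
\textup{(b)} Suppose that there are constants \(C,q\) and deterministic numbers \(B=B_n\ge b\) such that \(B=O_{\Pr}(b\vee T_1)\) and
\begin{equation}\label{eq:regular}
 Nm\,\pi(\eps B)\le C\eps^{-q}\quad(0<\eps\le1),\qquad
 \1\{m>N\}\,h(B)\log N\to0 .
\end{equation}
Then \eqref{eq:main} holds with \(T_j\vee\sqrt{Nm}\) in place of \(s_j\). In rank one,
\[
 \frac{\cL^*}{\max\{N,\ \sqrt{Nm},\ \max_{i,j}\Xi_{ij}^2\}}\toP1 .
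\]

\smallskip\noindent
\textup{(c)} Suppose that \(Nm\asymp b^p\) for some \(p\in(1,2]\), that \(b_{n+1}=O(b_n)\), and that \(\log N\log m=O(N)\). If
\begin{equation}\label{eq:tail}
 \lim_{x\to\infty}x^{2p}\,\Pr\{|\Xi|>x\}=0,
\end{equation}
then \(\cL^*/b\toP r\). If \eqref{eq:tail} fails, then \(\limsup_n\Pr\{\cL^*>Kb\}>0\) for every \(K\ge1\). For \(r=1\), this remains true with \(\cL(\sqrt{2Kb})\) in place of \(\cL^*\).
\end{theorem}

\begin{remark}
In (c), \(p=2\) means \(N=O(m)\), and \(p=1+\beta<2\) means \(m\asymp N^\beta\). The case \(r=1\), \(N/m\to c\in(0,\infty)\) contains \cite[Theorem~3.1]{V}. The uniform upper curve there follows from \eqref{eq:curve}, \(\cL(\theta)\le\theta^2\), and \eqref{eq:sT} below. The converse now holds for every sequence of directions, and the divergence is given a rate and a limit law in Corollary~\ref{cor:laws}.
\end{remark}

\begin{remark}
Remarks~\ref{rem:lacunary} and \ref{rem:wide} show that (b) is false without a regularity assumption and that the growth restriction in (c) is sharp.
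\end{remark}

\subsection{A fixed value of \texorpdfstring{\(\Theta\)}{Theta}}

This subsection and the next are deterministic. Fix \(\gamma,\kappa\ge0\), omit them from subscripts, and put \(\lambda_+:=\gamma+2\sqrt\kappa\). Let \(g(z)=\int(z-x)^{-1}\varrho(dx)\), where \(\varrho\) is the semicircle law of mean \(\gamma\) and variance \(\kappa\), a point mass if \(\kappa=0\). Then
\[
 z=\gamma+1/g+\kappa g .
\]
On \((\lambda_+,\infty)\), the function \(1/g\) is the inverse of \(\phi\) restricted to \((\sqrt\kappa,\infty)\).

Consider sequences of symmetric \(N\times N\) matrices \(A\) and of \(N\times r\) matrices \(U,X\), with \(U^\top U=I\). Write \(R=(z-A)^{-1}\). We call \((A,U,X)\) \emph{admissible} if
\begin{gather}
 \|AU\|=O(1),\quad U^\top AU\to0,\quad U^\top X\to0,\quad X^\top X\to\gamma I,\label{eq:A1}\\
 U^\top RU\to\frac{g}{1+\gamma g}I,\quad U^\top RX\to0,\quad X^\top RX\to\gamma gI\qquad(\operatorname{Im}z>0).\label{eq:A2}
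\end{gather}
By Vitali's theorem it suffices to check \eqref{eq:A2} on a set with an accumulation point in the upper half-plane, and the convergence is then locally uniform. Throughout both subsections we assume that \((A,U,X)\) is admissible and that
\begin{equation}\label{eq:A3}
 \lambda_j(A)\vee\lambda_+\to\phi(t_j)\quad(j\le r),\qquad \infty>t_1\ge\dots\ge t_r\ge\sqrt\kappa .
\end{equation}
Put
\[
 M=M(\Theta):=A+X\Theta^\top U^\top+U\Theta X^\top+U\Theta\Theta^\top U^\top .
\]
Let \(u_k\) be the columns of \(U\), and let \(\Pi_\lambda\) be the spectral projection of \(M\) for \((\lambda,\infty)\).

\begin{lemma}\label{lem:fixed}
Let \(\Theta=\diag(\theta_k)\) depend on \(n\), with \(\theta_k^2\to x_k\in[0,\infty]\). Let \(\zeta_1\ge\dots\ge\zeta_{2r}\) be the ordered list of \(t_1,\dots,t_r,x_1,\dots,x_r\).
\begin{enumerate}
\item[\textup{(i)}] If \(\lambda>\phi(t_r)\) differs from every \(\phi(\zeta_i)\), then eventually \(\Pi_\lambda\) has rank \(\#\{i:\phi(\zeta_i)>\lambda\}\). Moreover, \(\lambda_j(M)\vee\lambda_+\to\phi(\zeta_j)\) for \(j\le r\).
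\item[\textup{(ii)}] For \(x<\infty\), the spectral measure of \(M\) at any unit vector in the span of \(\{u_k:x_k=x\}\) converges weakly to a probability measure \(\nu_x\). If \(x>\sqrt\kappa\), the restriction of \(\nu_x\) to \((\lambda_+,\infty)\) is an atom at \(\phi(x)\) of mass \(a(x):=1-\cR(x)/x\). Otherwise this restriction is zero. If \(x<\sqrt\kappa\), then also \(\nu_x\{\lambda_+\}=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(P=I-UU^\top\), and let \(W\) be the compression of \(A\) to the range of \(P\). Put \(\bp=PAU\), \(\bq=PX\), \(G=(z-W)^{-1}\), and \(J=U^\top RU\). Block inversion gives
\[
 J^{-1}=z-U^\top AU-\bp^\top G\bp,\qquad PRU=G\bp J,\qquad PRP=G+G\bp J\bp^\top G .
\]
Since \(\bq-X\to0\), these identities and admissibility give, in turn,
\begin{equation}\label{eq:pq}
 \bp^\top G\bp\to\kappa gI,\qquad \bq^\top G\bp\to0,\qquad \bq^\top G\bq\to\gamma gI .
\end{equation}
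The compression of \(M\) is also \(W\), and \(PMU=\bp+\bq\Theta\). The Schur complement of \(z-W\) in \(z-M\) is therefore
\[
 K(z)=z-U^\top MU-(\bp+\bq\Theta)^\top G(\bp+\bq\Theta).
\]
Let \(E=(I+\Theta^2)^{-1/2}\). We have \(z-x-(\kappa+\gamma x)g=(1+\gamma g)(1/g-x)\), so
\begin{equation}\label{eq:K}
 EK(z)E\to(1+\gamma g)\,\diag\Big(\frac{1/g-x_k}{1+x_k}\Big),
\end{equation}
where the fraction is \(-1\) if \(x_k=\infty\). The limit is invertible for \(\operatorname{Im}z>0\), and \(U^\top(z-M)^{-1}U=K(z)^{-1}\). Hence the Stieltjes transform of the measure in (ii) converges to
\[
 \frac{1}{(1+\gamma g)(1/g-x)} .
\]
This function is asymptotic to \(1/z\) at infinity, so the limit measure is a probability measure. Its only singularity on \((\lambda_+,\infty)\) is a pole at \(\phi(x)\), present when \(x>\sqrt\kappa\). The residue is \(\phi'(x)/(1+\gamma/x)=a(x)\). If \(x<\sqrt\kappa\), the function stays bounded as \(z\downarrow\lambda_+\). This proves (ii).

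For (i), pass to a subsequence along which \(\lambda_j(W)\vee\lambda_+\to w_j\) for \(j\le r\). By interlacing, \(w_j\le\phi(t_j)\). Let \(\lambda>w_r\) differ from all \(w_j\) and \(\phi(x_k)\). A disc around \(\lambda\) eventually contains no eigenvalue of \(W\), so Vitali's theorem extends \eqref{eq:pq} and \eqref{eq:K} to \(z=\lambda\). The number of negative eigenvalues of \(\lambda-M\) is the sum of those of \(\lambda-W\) and \(K(\lambda)\). Thus, eventually,
\[
 \operatorname{rank}\Pi_\lambda=\#\{j:w_j>\lambda\}+\#\{k:\phi(x_k)>\lambda\}.
\]
Taking \(\Theta=0\) shows that \(w_j=\phi(t_j)\), which gives the rank formula. The eigenvalue limits follow from it and from \(\lambda_r(M)\ge\lambda_r(W)\).
\end{proof}

\subsection{From fixed values to all values of \texorpdfstring{\(\Theta\)}{Theta}}

Let \(\hat P\) project onto any \(r\) leading eigenvectors of \(M(\Theta)\). Put \(Q=I-\hat P\) and \(\ell(\Theta)=\|QU\Theta\|_{\mathrm F}^2\).

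\begin{lemma}\label{lem:all}
We have \(\sup_\Theta\ell(\Theta)\to\Phi(t_1,\dots,t_r)\). Suppose moreover that \(r=1\) and \(\theta^2\to x\in[0,\infty]\). Then \(\|\hat Pu_1\|\to0\) if \(x<t_1\), and \(\ell(\theta)\to\cR(x)\) if \(x>t_1\), where \(\cR(\infty):=\gamma\).
\end{lemma}

\begin{proof}
Write \(\bar\cR=\gamma\vee\cR\). Since \(\cR\) is monotone on \([\sqrt\kappa,\infty)\), we have \(\bar\cR(y)=\sup_{y'>y}\cR(y')\) there.

\emph{Upper bound.} Take any sequence \(\Theta\). Admissibility is preserved when \(U\) and \(X\) are multiplied on the right by orthogonal matrices. By the singular value decomposition and passage to a subsequence, we may thus assume that \(\Theta\) is as in Lemma~\ref{lem:fixed}, with \(\theta_k\ge0\). Then \(\ell=\sum_k\ell_k\), where \(\ell_k=\theta_k^2\|Qu_k\|^2\). Clearly \(\limsup\ell_k\le x_k\).

Suppose that \(x_k=\infty\). The projection \(Q\) commutes with \(M\), and on its range \(M\le\lambda_{r+1}(M)\le\lambda_1(W)\le C\). With \(X_k\) the \(k\)-th column of \(X\),
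\[
 (\theta_k^2-M)Qu_k=-Q\big(Au_k+\theta_kX_k+U\Theta X^\top u_k\big).
\]
By \eqref{eq:A1}, this gives \(\sqrt{\ell_k}\le\sqrt\gamma+o(1)(1+\sqrt\ell)\). Summing over \(k\) shows that \(\ell\) is bounded, and therefore \(\limsup\ell_k\le\gamma\).

Put \(\zeta=\zeta_r\). If \(\zeta=\infty\), we have proved \(\limsup\ell\le r\gamma\), so let \(\zeta<\infty\). If \(\zeta<x_k<\infty\), choose \(\lambda\in(\phi(\zeta),\phi(x_k))\). Eventually \(\hat P\ge\Pi_\lambda\), and Lemma~\ref{lem:fixed}(ii) gives \(\limsup\ell_k\le\cR(x_k)\). Thus an index with \(x_k>\zeta\) contributes at most \(\bar\cR(\zeta)\) in the limit, and any other index contributes at most \(\zeta\). If \(\zeta=t_r\), the total is at most \(r(\gamma\vee t_r)\le\Phi(t_1,\dots,t_r)\).

It remains to treat \(\zeta>t_r\), where ties must be counted. Put
\[
 j=\#\{i:t_i\ge\zeta\}<r,\qquad l=\#\{k:x_k\ge\zeta\},\qquad \mathcal I=\{k:x_k=\zeta\}.
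\]
For \(\lambda\) slightly below \(\phi(\zeta)\), the rank of \(\Pi_\lambda\) is eventually \(j+l\ge r\), so \(\Pi_\lambda\ge\hat P\). Let \(U_{\mathcal I}\) consist of the columns indexed by \(\mathcal I\). Lemma~\ref{lem:fixed}(ii) gives \(U_{\mathcal I}^\top\Pi_\lambda U_{\mathcal I}\to a(\zeta)I\). The matrix \(U_{\mathcal I}^\top(\Pi_\lambda-\hat P)U_{\mathcal I}\) is positive semidefinite, has norm at most \(a(\zeta)+o(1)\), and has rank at most \(d:=|\mathcal I|\wedge(j+l-r)\). Hence
\[
 \limsup\sum_{k\in\mathcal I}\ell_k\le|\mathcal I|\,\cR(\zeta)+d\big(\zeta-\cR(\zeta)\big).
\]
Adding the other indices, we obtain
\begin{equation}\label{eq:count}
 \limsup\ell\le i\zeta+(r-i)\bar\cR(\zeta),\qquad i:=r-l+d\le j .
\end{equation}

If \(\kappa\le\gamma^2\), then \(\bar\cR(\zeta)=\gamma\), and \(\zeta\le t_i\) when \(i\ge1\). So \eqref{eq:count} is at most \(\Phi(t_1,\dots,t_r)\). If \(\kappa>\gamma^2\), then on \([\sqrt\kappa,\infty)\) the function \(\bar\cR=\cR\) is decreasing and convex, and \(\cR(y)\le y\). Put \(f_j(y)=jy+(r-j)\cR(y)\). The right side of \eqref{eq:count} is at most \(f_j(\zeta)\). Since \(t_{j+1}<\zeta\le t_j\),
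\[
 f_j(\zeta)\le f_j(t_j)\vee f_j(t_{j+1})\le f_j(t_j)\vee f_{j+1}(t_{j+1})\le\Phi(t_1,\dots,t_r).
\]
For \(j=0\), the terms with \(t_0\) are omitted and we use that \(f_0\) is decreasing.

\emph{Lower bound.} Take a fixed diagonal \(\Theta\) with all \(x_k>\sqrt\kappa\). Then \(\zeta>\sqrt\kappa\), and eventually \(\hat P\le\Pi_\lambda\) for each \(\lambda\in(\lambda_+,\phi(\zeta))\). Lemma~\ref{lem:fixed}(ii) gives \(\liminf\ell_k\ge\cR(x_k)\), and \(\ell_k\to x_k\) if \(x_k<\zeta\).

Taking all \(x_k\) equal and optimizing gives the lower bound \(r(\gamma\vee\sqrt\kappa)\). This covers \(r\gamma\) and all terms of \(\Phi\) with \(t_j=\sqrt\kappa\). If \(t_j>\sqrt\kappa\), take \(j\) of the \(x_k\) equal to \(x\in(\sqrt\kappa,t_j)\) and the others equal to \(x'>t_j\). Then \(\zeta\ge t_j>x\), so \(\liminf\ell\ge jx+(r-j)\cR(x')\). Let \(x\uparrow t_j\) and optimize over \(x'\).

\emph{Rank one.} Let \(x<t_1\). Then \(\liminf\lambda_1(M)\ge\phi(t_1)\). This follows from Lemma~\ref{lem:fixed}(i) if \(t_1>\sqrt\kappa\). Otherwise \(\kappa>0\), and the first limit in \eqref{eq:pq} gives \(\liminf\lambda_1(W)\ge\lambda_+\). Since \(\nu_x[\phi(t_1),\infty)=0\), we get \(\|\hat Pu_1\|\to0\).

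If \(t_1<x<\infty\), then eventually \(\hat P=\Pi_\lambda\) for \(\lambda\in(\phi(t_1),\phi(x))\), and \(\ell\to\cR(x)\).

If \(x=\infty\), then \(\lambda:=\lambda_1(M)\sim\theta^2\), and the leading eigenvector is proportional to \(u_1+(\lambda-W)^{-1}(\bp+\theta\bq)\). Hence \(\ell=\|\theta^2(\lambda-W)^{-1}\bq\|^2+o(1)\). By \eqref{eq:A1} and \eqref{eq:pq}, the spectral measure of \(W\) at \(\bq\) converges weakly to \(\gamma\varrho\). As \(W\le C\), it follows that \(\ell\to\gamma\).
\end{proof}

\subsection{Noise with two moments}

We now show that the random matrix is admissible on the scale \(\Lambda\). Let \(z_j\) be the columns of \(Z\), and write
\[
 ZZ^\top-\mu I=O+D,\qquad O=\sum_jO_j,\qquad O_j:=z_jz_j^\top-\diag(z_jz_j^\top).
\]
The matrix \(D\) is diagonal. For deterministic unit vectors \(u,u',v\) and a deterministic matrix \(F\), direct expansion gives
\begin{equation}\label{eq:second}
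 \begin{gathered}
 \E[O_jFO_j]=(\tr F)I+F^\top-2\diag F,\qquad \E\|Ou\|^2=(N-1)m,\\
 \E(u^\top Ou')^2\le2m,\qquad \E(u^\top Zv)^2=1 .
 \end{gathered}
\end{equation}
The variables \((\sum_jv_j\Xi_{1j})^2\), with \(\|v\|\le1\), are uniformly integrable. Indeed, \(\Xi\) is the sum of a bounded centered variable and a centered variable of small variance; see \cite[proof of Lemma~3.6]{V}. The weak law and polarization then give
\begin{equation}\label{eq:ZV}
 N^{-1}V^\top Z^\top ZV\toP I .
\end{equation}

Let \(S_i(y)=\sum_j(\Xi_{ij}^2\wedge y)\). Its variance is at most \(y^2h(y)\), and it equals \(\sum_j\Xi_{ij}^2\) outside an event of probability at most \(m\pi(y)\). By Chebyshev's inequality,
\begin{equation}\label{eq:median}
 |\mu-\E S_1(y)|\le2y\sqrt{h(y)}\qquad\text{if }m\pi(y)\le1/10 .
\end{equation}

\begin{lemma}\label{lem:rows}
\textup{(i)} If \(y=y_n\ge b\) is deterministic and \(\liminf h(y)>0\), then \(\Lambda/y\toP\infty\).

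\noindent\textup{(ii)} W.h.p.\ \(T_1\le5\Lambda\). Also \(\|Du\|=o_{\Pr}(\Lambda)\) for deterministic unit vectors \(u\).
\end{lemma}

\begin{proof}
(i) By increasing \(y\), we may assume that \(h(y)=\delta\) for a fixed \(\delta\in(0,1/10]\). Fix \(k\), and split \((S_1(y)-\E S_1(y))/y\) into \(k\) independent centered sums of nearly equal lengths. Let \(\xi\) be one of them, with variance \(\sigma^2\). Since \(m/y^2\le1/N\), we have \(\sigma^2\to\delta/k\). The summands lie in \([-1/y,1]\), so \(\E\xi^3\ge-\sigma^2/y\) and \(\E\xi^4\le\sigma^2+3\sigma^4\). Therefore, for large \(n\),
\[
 \E\big[(\xi-\sigma/2)(\xi+\sigma)^2\big]=\E\xi^3+\sigma^3\ge\sigma^3/2 .
\]
The integrand is bounded in \(L^{4/3}\) and is positive only when \(\xi>\sigma/2\). By H\"older's inequality, \(\Pr\{\xi>\sigma/2\}\) is bounded away from zero. Hence so is the probability that \(S_1(y)-\E S_1(y)>y\sqrt{k\delta}/3\).

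There are \(N\to\infty\) independent rows. By \eqref{eq:Lambda} and \eqref{eq:median}, w.h.p.\
\[
 3\Lambda\ge\max_iD_{ii}\ge y\big(\sqrt{k\delta}/3-1\big).
\]
As \(k\) is arbitrary, (i) follows.

(ii) Let \(y_\delta\) be the least \(y\ge b\) with \(h(y)\le\delta\). Either \(y_\delta=b\) or \(h(y_\delta)=\delta\), so (i) gives \(\Lambda\ge y_\delta\) w.h.p. Letting \(\delta\to0\) slowly produces a deterministic \(y\ge b\) with \(h(y)\to0\) and \(\Lambda\ge y\) w.h.p. By \eqref{eq:median}, \(\E(S_1(y)-\mu)^2=o(y^2)\). Consequently, \(D_{11}=o_{\Pr}(y)\) and \(\E(D_{11})_-^2=o(y^2)\).

The second estimate gives \(\sum_iu_i^2(D_{ii})_-^2=o_{\Pr}(\Lambda^2)\). For the positive parts, note that \(\Lambda\) is invariant under row permutations and that \(D_{11}\le3\Lambda\). By bounded convergence,
\[
 \E\Big[\Lambda^{-2}\sum_iu_i^2(D_{ii})_+^2\Big]=\E\big[\Lambda^{-2}(D_{11})_+^2\big]\to0 .
\]

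Finally, let \(i^*\) be the first row containing an entry whose square is \(T_1\). Given the other rows, the event \(\{i^*=i\}\) is increasing in the squared entries of row \(i\), while \(\{S_i(y)<\mu-y\}\) is decreasing. Harris' inequality, summed over \(i\), gives
\[
 \Pr\{S_{i^*}(y)<\mu-y\}\le\Pr\{S_1(y)<\mu-y\}\to0 .
\]
Thus w.h.p.\ \(3\Lambda\ge D_{i^*i^*}\ge S_{i^*}(y)+T_1-y-\mu\ge T_1-2\Lambda\).
\end{proof}

The next lemma is the standard leave-one-out argument, in a form that needs only uniform integrability.

\begin{lemma}\label{lem:dyson}
Let \(H=\sum_{\alpha=1}^kH_\alpha\) be a sum of independent centered real symmetric matrices depending on \(n\). Put \(\delta_\alpha=1\wedge\|H_\alpha\|\) and \(\cS[F]=\E[HFH]\) for deterministic \(F\). Assume that, uniformly in \(\alpha\) and in deterministic unit vectors \(f,f'\), the variables \(k\|H_\alpha f\|^2\) are asymptotically uniformly integrable, \(\E\delta_\alpha\to0\), and \(\E(f^\top Hf')^2\to0\). Then \(R=(z-H)^{-1}\), for fixed \(\operatorname{Im}z>0\), satisfies
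\[
 \big\|z\E R-I-\E\big[\cS[R]R\big]\big\|\to0,\qquad \sup_{f,f'}\Var(f^\top Rf')\to0 .
\]
\end{lemma}

\begin{proof}
Let \(R_\alpha=(z-H+H_\alpha)^{-1}\) and \(\cS_\alpha[F]=\E[H_\alpha FH_\alpha]\). Then \(R-R_\alpha=RH_\alpha R_\alpha\) and \(\|R-R_\alpha\|\le C\delta_\alpha\). The assumptions give \(\|\cS_\alpha[F]\|\le C\|F\|/k\) and \(\E[\delta_\alpha\|H_\alpha f\|^2]=o(1/k)\), also for complex \(f\). Since \(R_\alpha\) is independent of \(H_\alpha\),
\[
 \E[H_\alpha R]=\E[H_\alpha RH_\alpha R_\alpha]
 =\E\big[\cS_\alpha[R_\alpha]R_\alpha\big]+o(1/k)
 =\E\big[\cS_\alpha[R]R\big]+o(1/k)
\]
in norm. Sum over \(\alpha\) and use \(HR=zR-I\).

For the variance, put \(q_\alpha(f,f')=\E|f^\top H_\alpha f'|^2\). The functions \(kq_\alpha\) are uniformly Lipschitz on bounded sets. The same estimates give
\[
 \E|f^\top(R-R_\alpha)f'|^2\le2\E q_\alpha(R_\alpha f,R_\alpha f')+o(1/k)
 =2\E q_\alpha(Rf,Rf')+o(1/k).
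\]
Now \(\sum_\alpha q_\alpha(f,f')=\E|f^\top Hf'|^2\to0\) uniformly on bounded sets, and the Efron--Stein inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:admissible}
Suppose that \(N/m\) and \(h(b)\) have limits in \([0,\infty]\). For each \(\delta>0\) there are sets \(\cG_n\) of matrices, with \(\liminf\Pr\{Z\in\cG_n\}\ge1-\delta\), that have the following property. If, along a subsequence, \(Z\in\cG_n\) and the positive numbers \(L=L_n\) satisfy
\[
 \Lambda=O(L),\qquad N/L\to\gamma,\qquad Nm/L^2\to\kappa,
\]
then \(A=(ZZ^\top-\mu I)/L\), \(U\), and \(X=ZV/\sqrt L\) are admissible.
\end{lemma}

\begin{proof}
We use finitely many \(O_{\Pr}\) estimates and countably many \(o_{\Pr}\) estimates. By a diagonal argument, we can choose \(\cG_n\) so that on it they hold as deterministic \(O\) and \(o\) estimates. Condition \eqref{eq:A1} then follows from \eqref{eq:second}, \eqref{eq:ZV}, and Lemma~\ref{lem:rows}(ii). These also give
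\begin{equation}\label{eq:AU}
 \|AU\|=O(\sqrt{Nm}/L)+o(1).
\end{equation}
If \(\gamma=\kappa=0\), then \(AU\to0\) and \(X\to0\), so \eqref{eq:A2} holds with \(g=1/z\).

Otherwise \(b/L\) has a positive limit, and \(\Lambda=O(b)\). Multiplying \(L\) by a factor with a positive limit preserves admissibility, with \(\gamma,\kappa,g\) rescaled accordingly. We may therefore choose a convenient \(L\) in each of the three cases below. Let \(c=\lim N/m\).

\emph{Case \(c=\infty\).} Take \(L=N\), so that \(\gamma=1\), \(\kappa=0\), and \(g=1/(z-1)\). By \eqref{eq:AU}, \(AU\to0\). The off-diagonal part of \(Z^\top Z\), applied to \(V\), is \(O_{\Pr}(\sqrt{Nm})\). The diagonal entries \(\|z_j\|^2-N\) of \(Z^\top Z-NI\) are exchangeable, are each \(o_{\Pr}(N)\), and are bounded by \(4\Lambda\) in absolute value. As in Lemma~\ref{lem:rows}(ii), we get \(\|(Z^\top Z-NI)V\|=o_{\Pr}(\Lambda)\). Since \(\|Z\|^2\le4\Lambda\) and \(\mu=o(N)\), it follows that \((A-I)X\to0\). Together with \eqref{eq:A1}, this gives \eqref{eq:A2}.

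\emph{Case \(0<c<\infty\).} Take \(L=m\), so that \(\gamma=\kappa=c\). Let \(\bar Z=Z/\sqrt m\) and
\[
 H=\begin{pmatrix}0&\bar Z\\ \bar Z^\top&0\end{pmatrix},\qquad k=N\vee m .
\]
Let \(H_\alpha\) retain the entries \(\Xi_{ij}\) with \(i-j\equiv\alpha\pmod k\). It has at most one nonzero entry in each row. Hence \(m\|H_\alpha f\|^2\) is at most a convex combination of the \(\Xi_{ij}^2\), and \(\Pr\{\|H_\alpha\|>\eps\}\le m\pi(\eps^2m)\to0\). Also \(\E(f^\top Hf')^2\le C/m\). So Lemma~\ref{lem:dyson} applies, with
\[
 \cS[F]=m^{-1}\diag\big((\tr F_{22})I_N,(\tr F_{11})I_m\big)+O(\|F\|/m).
\]

Let \(G=(w-H)^{-1}\), where \(\operatorname{Re}w>0\) and \(\operatorname{Im}w\) is large. The normalized traces of \(G_{11}\) and \(G_{22}\) have vanishing variance. Along any subsequence on which their means converge, to \(g_1\) and \(g_2\), we obtain
\[
 \|\E G-\diag(g_1I_N,g_2I_m)\|\to0,\qquad wg_1=1+g_1g_2,\qquad wg_2=1+cg_1g_2 .
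\]
With \(z=w^2-1\), the product \(g_1g_2\) solves \(z=c+1/g+cg\). It is the small root, so it equals \(g(z)\). Write \(R_0=(w^2-\bar Z\bar Z^\top)^{-1}\), which is \(R+o(1)\) in norm. Then
\[
 G_{11}=wR_0,\qquad G_{12}=R_0\bar Z,\qquad wG_{22}=I+\bar Z^\top R_0\bar Z .
\]
Since \(g_1/w=g/(1+cg)\) and \(wg_2-1=cg\), the variance bound gives \eqref{eq:A2}.

\emph{Case \(c=0\).} Take \(L=b=\sqrt{Nm}\), so that \(\gamma=0\), \(\kappa=1\), and \(X\to0\). If \(\lim h(b)>0\), Lemma~\ref{lem:rows}(i) lets us choose \(\cG_n\) so that \(\Lambda=O(b)\) is impossible. So assume \(h(b)\to0\), and choose \(y\) with \(y/b\to\infty\) so slowly that \(y^2h(y)=o(b^2)\). Put
\[
 H_j=b^{-1}(O_j+D_j),\qquad D_j=\diag\big(\Xi_{ij}^2\wedge y-\E[\Xi^2\wedge y]\big)_{i\le N},\qquad k=m .
\]
On \(\cG_n\) we have \(T_1\le5\Lambda\le y\) eventually, and then \(A=H+o(1)I\) by \eqref{eq:median}.

We check the assumptions of Lemma~\ref{lem:dyson}. First, \(\|\E D_j^2\|=o(b^2/m)\). Next,
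\[
 \frac{m}{b^2}\|O_jf\|^2=\frac1N\sum_i\Xi_{ij}^2\Big(\sum_{l\ne i}f_l\Xi_{lj}\Big)^2
\]
is an average of products of two independent, uniformly integrable variables. Finally, \(\E\|H_j\|\le(2N+1)/b\to0\), and \(\E(f^\top Hf')^2\to0\) by \eqref{eq:second}. The lemma therefore applies, and \eqref{eq:second} gives \(\cS[F]=N^{-1}(\tr F)I+o(\|F\|)\).

With \(\bar g=N^{-1}\E\tr(z-H)^{-1}\), we conclude that \((z-\bar g)\E(z-H)^{-1}=I+o(1)\). Taking traces and using \(\operatorname{Im}\bar g<0\) shows that \(\bar g\to g\). The variance bound now gives \eqref{eq:A2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Suppose that, for some \(\eps,\delta>0\), the ratio in \eqref{eq:main} differs from one by more than \(\eps\) with probability greater than \(2\delta\) along a subsequence. Pass to a further subsequence on which Lemma~\ref{lem:admissible} applies. For each large \(n\), pick such a realization \(Z\) inside \(\cG_n\). Take \(L=\Lambda\), and pass to a subsequence along which \(N/L\to\gamma\), \(Nm/L^2\to\kappa\), and \(s_j/L\to t_j\).

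Then \((A,U,X)\) is admissible, and \eqref{eq:A3} holds by the definition of \(s_j\). Moreover,
\[
 Y(\Theta)Y(\Theta)^\top-\mu I=L\,M(\Theta/\sqrt L),\qquad \cL(\Theta)=L\,\ell(\Theta/\sqrt L).
\]
By Lemma~\ref{lem:all} and continuity, the numerator and denominator of \eqref{eq:main}, divided by \(L\), both converge to \(\Phi_{\gamma,\kappa}(t_1,\dots,t_r)\). This limit is at least \(\gamma\vee t_1=1\), which is a contradiction.

For \eqref{eq:curve}, choose in addition an offending \(\theta\) for each realization, and pass to a limit \(x\) of \(\theta^2/L\). Then \(x\le t_1-\eps\) or \(x\ge t_1+\eps\), and the second part of Lemma~\ref{lem:all} gives a contradiction.
\end{proof}

\subsection{The role of the largest entries}

We use the edge universality bound of \cite[Section~2.2.1]{BvH}. Let \(H\) be a sum of independent centered symmetric \(k\times k\) matrices, each of norm at most \(\rho\). Let \(H_{\mathrm G}\) be the centered Gaussian matrix with the same covariance. Put \(\sigma_H^2=\|\E H^2\|\) and \(\sigma_*^2=\sup\E|f^*Hf'|^2\), the supremum being over unit vectors. Then, for a universal constant \(C\) and all \(t\ge0\),
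\begin{equation}\label{eq:BvH}
 \Pr\Big\{\|H\|>\E\|H_{\mathrm G}\|+C\big(\sigma_*t^{1/2}+\rho^{1/3}\sigma_H^{2/3}t^{2/3}+\rho t\big)\Big\}\le ke^{-t}.
\end{equation}

For a level \(y\), let \(Z^y\) be obtained from \(Z\) by replacing each entry whose square exceeds \(y\) with an independent sample of \(\Xi\) conditioned on \(\Xi^2\le y\). This matrix has the law of \(Z\) conditioned on \(T_1\le y\), and it is independent of the set \(\mathcal J\) of replaced positions.

\begin{lemma}\label{lem:norm}
Under \eqref{eq:regular}, w.h.p.\
\[
 \lambda_1(ZZ^\top)\le\mu+N+2\sqrt{Nm}+12\sqrt{T_1B}+4T_1+o(B).
\]
\end{lemma}

\begin{proof}
Let \(d=N\wedge m\) and \(d'=N\vee m\), and transpose if necessary so that \(Z\) is \(d\times d'\). We have \(d\le B\) and \(dd'\le B^2\). Assume \(q\ge1\), and put \(\eta=d^{-1/(4q)}\) and \(y=\eta B\). Then \(dd'\pi(y)\le Cd^{1/4}\). The expected number of pairs in \(\mathcal J\) that share a row or a column is \(O(d^{-1/2})\). So w.h.p.\ there is no such pair, and \(|\mathcal J|\le d\). Write
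\[
 Z=Z'+\Delta+\nu\1\1^\top,\qquad \Delta=Z-Z^y,\qquad \nu=\E Z^y_{11}.
\]
W.h.p.\ \(\|\Delta\|\le2\sqrt{T_1}\). The entries of \(Z'\) are independent and centered, have variance \(\sigma^2\le1\), and are bounded by \(K:=2\sqrt{\eta B}\). Also \(|\nu|\le2\sqrt{\pi(y)}\). Removing \(\nu\1\1^\top\) therefore changes \(ZZ^\top\) by at most
\[
 2|\nu|\sqrt d\,\|Z\1\|+\nu^2dd'=O_{\Pr}(d^{5/8})=o_{\Pr}(B).
\]

Apply \eqref{eq:BvH} to the symmetric dilation of a fixed \(d\times k\) block of \(Z'\), where \(k\le d^2\). A standard Gaussian matrix of this size has expected norm at most \(\sqrt d+\sqrt k\). Hence w.h.p.\ the block has norm at most
\begin{equation}\label{eq:block}
 \sigma(\sqrt d+\sqrt k)+C\big(K+K^{1/3}(d\vee k)^{1/3}\big)\log d .
\end{equation}
Conditioning on \(\mathcal J\), we find that the columns of \(Z'\) that meet \(\mathcal J\) form a block of norm at most \(3\sqrt B\) w.h.p. Thus
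\[
 \|Z'+\Delta\|^2\le\|Z'\|^2+12\sqrt{T_1B}+4T_1 .
\]

We claim that
\begin{equation}\label{eq:Zprime}
 \|Z'\|^2\le\sigma^2d'+d+2\sqrt{Nm}+o_{\Pr}(B).
\end{equation}
This implies the lemma. If \(m\le N\), then \(\sigma^2d'+d\le N+m=N+\mu+o(B)\). If \(m>N\), then \eqref{eq:median} at level \(B\) gives \(\mu\ge m(1-\pi(y))\sigma^2-o(B)\), and \(m\pi(y)\to0\).

Suppose first that \(d>\eta^{1/10}B\). Then \(d'\le\eta^{-1/10}B\le d^2\), so \eqref{eq:block} applies with \(k=d'\). Its error term is \(O(\eta^{2/15}\sqrt B\log d)\), while \(\sqrt{d'}\le\eta^{-1/20}\sqrt B\). Squaring gives \eqref{eq:Zprime}.

Suppose next that \(d\le\eta^{1/10}B\). Put \(\omega=B/d\) and \(\rho=\eta^{1/20}B\). Each of \(d,d',B\) is bounded by a fixed power of \(\omega\). For a column \(z_j'\) of \(Z'\), Chernoff's inequality gives
\[
 \Pr\{\|z'_j\|^2>\rho\}\le(ed/\rho)^{\rho/K^2}\le(e\omega^{-1/2})^{\eta^{-19/20}/4},
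\]
which is smaller than every power of \(1/\omega\). Let \(O_j'\) be the off-diagonal part of \(z_j'z_j'^\top\), and let \(H_j\) be \(O_j'\1\{\|z_j'\|^2\le\rho\}\) minus its mean. Then \(\|H_j\|\le2\rho\), and w.h.p.\ \(H=\sum_jH_j\) differs from the off-diagonal part of \(Z'Z'^\top\) by \(o(1)\).

The covariance of \(H_j\) is dominated by that of \(O_j'\), whose entries above the diagonal are uncorrelated with variance at most one. Comparison with the Gaussian orthogonal ensemble gives
\[
 \E\|H_{\mathrm G}\|\le2\sqrt{dd'}+C\sqrt{d'},\qquad \sigma_H^2\le dd'\le B^2,\qquad \sigma_*^2\le Cd'\le CB^2/d .
\]
By \eqref{eq:BvH} with \(t=2\log d\), w.h.p.\ \(\|H\|\le2\sqrt{Nm}+o(B)\).

By Bernstein's inequality, the diagonal entries of \(Z'Z'^\top\) differ from \(\sigma^2d'\) by at most
\[
 O_{\Pr}\Big(\sqrt{d'\,\E[(Z'_{11})^4]\log d}+K^2\log d\Big).
\]
Here \(d'\E[(Z'_{11})^4]\) is at most \(4\eta B^2\) if \(m\le N\), and at most \(32B^2h(B)\) if \(m>N\). In both cases the deviation is \(o_{\Pr}(B)\), which proves \eqref{eq:Zprime}.
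\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Put \(L=B\vee T_1\), which is \(O_{\Pr}(b\vee T_1)\). We prove that
\begin{equation}\label{eq:sT}
 s_j=T_j\vee\sqrt{Nm}+o_{\Pr}(L),\qquad j\le r .
\end{equation}
This suffices, because \(\Phi_{N,Nm}\) is Lipschitz and its value at \((T_j\vee\sqrt{Nm})_{j\le r}\) is at least \(b\vee T_1\). We may assume that \(N/m\) and \(h(b)\) have limits.

Fix \(\eps\in(0,1)\) and take \(y=\eps B\). By \eqref{eq:regular}, \(|\mathcal J|\) is tight, and w.h.p.\ its positions lie in distinct rows and columns. Condition on such a set, with \(|\mathcal J|=k\). After permuting rows and columns, we may assume that \(\mathcal J=\{(i,i):i\le k\}\). Then
\[
 Z=Z^y+U_0\Theta V_0^\top,
\]
where \(U_0\) and \(V_0\) consist of the first \(k\vee r\) coordinate vectors and \(\Theta\) is diagonal. Since \(Z^y_{ii}=O_{\Pr}(1)\), the \(j\)-th largest of the \(\Theta_{ii}^2\) differs from \(T_j\) by at most \(\eps B+o_{\Pr}(L)\).

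The probability of \(\{T_1\le y\}\) is bounded away from zero. Hence events of small probability for \(Z\) also have small probability for \(Z^y\). In particular, Lemma~\ref{lem:norm} gives w.h.p.\
\[
 \lambda_1\big(Z^y(Z^y)^\top\big)-\mu\le N+2\sqrt{Nm}+17\sqrt\eps B .
\]
For the same reason, Lemma~\ref{lem:admissible} applies to \(Z^y,U_0,V_0\) on the scale \(L\), outside an event of arbitrarily small probability.

Along any convergent subsequence of such realizations, \eqref{eq:A3} holds with \(\phi(t_1)\le\lambda_++17\sqrt\eps\). Apply Lemma~\ref{lem:fixed}(i) in rank \(k\vee r\), with the matrix \(\Theta/\sqrt L\). If \(x_{(j)}\) is the \(j\)-th largest of the \(x_i\), then
\[
 \phi(x_{(j)})\le\phi(\zeta_j)\le\phi(x_{(j)})\vee\phi(t_1)\le\phi(x_{(j)})+17\sqrt\eps .
\]
Since \(\phi\) is \(1\)-Lipschitz, the contradiction argument used for (a) shows that w.h.p.\
\[
 |\phi_{N,Nm}(s_j)-\phi_{N,Nm}(T_j)|\le19\sqrt\eps L .
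\]
In particular \(s_j\le23L\). For \(s\ge s'\ge\sqrt{Nm}\) we have \(\phi_{N,Nm}(s)-\phi_{N,Nm}(s')\ge(s-s')^2/s\). Letting \(\eps\downarrow0\) proves \eqref{eq:sT}.
\end{proof}

\subsection{When the tail condition holds and when it fails}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
Condition \eqref{eq:tail} says that \(y^p\pi(y)\to0\). Assume it, and take \(B=b\). Then \(Nm\pi(\eps b)\le C\eps^{-p}\), and the left side tends to zero for each fixed \(\eps\). Thus \(T_1=o_{\Pr}(b)\). If \(m>N\) infinitely often, then \(p=2\), and for those \(n\),
\[
 h(b)=\frac1N\int_0^b2y\pi(y)\,dy=o\Big(\frac{\log m}{N}\Big).
\]
So \eqref{eq:regular} holds. Part (b) and \(\Phi_{N,Nm}(\sqrt{Nm},\dots,\sqrt{Nm})=rb\) give \(\cL^*/b\toP r\).

Now suppose that \eqref{eq:tail} fails, and fix \(K\ge1\). We claim that
\[
 \limsup_n\Pr\{T_1>20Kb\}>0 .
\]
Otherwise \(b_n^p\pi(20Kb_n)\to0\). Every large \(y\) lies in an interval \([20Kb_n,20Kb_{n+1})\), and there \(y^p\pi(y)\le Cb_n^p\pi(20Kb_n)\). This would imply \eqref{eq:tail}.

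On the event \(\{T_1>20Kb\}\), Lemma~\ref{lem:rows}(ii) gives \(s_1=\Lambda>4Kb\), up to an event of vanishing probability. Part (a) then gives \(\cL^*\ge\Lambda/2>Kb\). For \(r=1\), the first line of \eqref{eq:curve} with \(\eps=1/4\) gives \(\cL(\sqrt{2Kb})>Kb\).
\end{proof}

\begin{remark}\label{rem:lacunary}
The largest entries do not always determine the error. Let \(m_k=2^{3^k}\). Take a symmetric \(\Xi\) of variance one with \(\Pr\{\Xi^2=m_k\}=1/(k^2m_k)\) for large \(k\), and bounded otherwise. Along \(N=m=m_k\) we have \(T_1\le m\) w.h.p. For each fixed \(j\), a row contains \(j\) entries of square \(m\) with probability of order \(k^{-2j}\), which is much larger than \(1/m\). Hence \(\max_iD_{ii}/m\toP\infty\), and \eqref{eq:Lambda} and part (a) give \(\cL^*/m\toP\infty\).
\end{remark}

\begin{remark}\label{rem:wide}
If \(\log N\log m/N\to\infty\), the fourth-order condition is no longer sufficient. Take \(\pi(y)=\chi(y)/y^2\) for large \(y\), where \(\chi\downarrow0\) so slowly that \(\chi(m)\log N\log m/N\to\infty\). At the level \(y=\sqrt m\),
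\[
 v:=\Var(\Xi^2\wedge y)\gtrsim\chi(m)\log m\gg N/\log N,\qquad m\pi(y)\to0 .
\]
By \eqref{eq:median}, \(\mu=\E S_1(y)+O(\sqrt{mv})\). The Berry--Esseen error for \(S_1(y)\) is \(O(v^{-1/2})=o(N^{-1/3})\). Therefore \(S_1(y)-\E S_1(y)>\frac12\sqrt{mv\log N}\) with probability at least \(N^{-1/4}\). It follows that w.h.p.\ \(3\Lambda\ge\frac13\sqrt{mv\log N}\gg b\), and \(\cL^*/b\toP\infty\).
\end{remark}

\subsection{Consequences for light and power tails}

Part (i) below includes Gaussian noise, for which \cite[Corollary~3.7]{V} treats rank one and ratios \(N/m\) bounded above and below. Let \(\Gamma_1<\Gamma_2<\cdots\) be the points of a Poisson process of unit rate on \((0,\infty)\).

\begin{corollary}\label{cor:laws}
The following statements hold for every deterministic sequence \(U,V\).

\smallskip\noindent
\textup{(i)} If \(\E\Xi^4<\infty\), then \(\cL^*/(N\vee\sqrt{Nm})\toP r\), with no restriction on how \(N\) and \(m\) tend to infinity.

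\smallskip\noindent
\textup{(ii)} Suppose that \(x^4\Pr\{|\Xi|>x\}\to c_0\in(0,\infty)\) and \(N/m\to c\in(0,\infty)\). Then \(\cL^*/m\) converges in distribution to \(\Phi_{c,c}\big((\sqrt c\vee\sqrt{cc_0/\Gamma_j})_{j\le r}\big)\). In rank one,
\[
 \Pr\{\cL^*\le my\}\to
 \begin{cases}0,&y<c\vee\sqrt c,\\ \exp(-cc_0/y^2),&y>c\vee\sqrt c .\end{cases}
\]

\smallskip\noindent
\textup{(iii)} Suppose that \(\Pr\{|\Xi|>x\}\) is regularly varying with index \(-\alpha\), where \(2\le\alpha<4\). Choose \(\tau=\tau_n\) with \(Nm\pi(\tau)\to1\). If \(N/\tau\to\gamma\in[0,\infty)\), then
\[
 \frac{\cL^*}{\tau}\xrightarrow{d}r\gamma\vee\max_{1\le j\le r}\big\{j\,\Gamma_j^{-2/\alpha}+(r-j)\gamma\big\}.
\]
In particular, the limit is \(\max_{j\le r}j\Gamma_j^{-2/\alpha}\) whenever \(N=O(m)\).
\end{corollary}

\begin{proof}
In (i) and (ii), take \(B=b\) and \(q=2\). Since \(Nm\le b^2\) and \(\pi(y)\le Cy^{-2}\), the first condition in \eqref{eq:regular} holds. In (i), we have \(h(b)\le\E\Xi^4/N\) and \(T_1=o_{\Pr}(b)\). In (ii), we have \(h(b)=O(\log m/N)\), and Poisson convergence of order statistics gives \((T_j/m)_{j\le r}\xrightarrow{d}(\sqrt{cc_0/\Gamma_j})_{j\le r}\).

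In (iii), \((T_j/\tau)_{j\le r}\xrightarrow{d}(\Gamma_j^{-2/\alpha})_{j\le r}\) and \(Nm/\tau^2\to0\). Take \(B=b\vee\tau\) and \(q\in(\alpha/2,2)\). Potter's bounds give the first condition in \eqref{eq:regular}, and hence
\[
 h(B)=2m\int_0^1\eps\,\pi(\eps B)\,d\eps\le C/N .
\]
If \(N=O(m)\), then \(N=O(\sqrt{Nm})=o(\tau)\), so \(\gamma=0\).

In each case the conclusion follows from Theorem~\ref{thm:main}(b) and the continuity of \(\Phi\).
\end{proof}

\section*{Statements and Declarations}

\noindent\textbf{Data Availability.} This work uses no data.

\begin{thebibliography}{99}

\bibitem{ABP} A. Auffinger, G. Ben Arous, and S. P\'ech\'e. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 589--610.

\bibitem{BMP} Z. D. Bai, B. Q. Miao, and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007), 1532--1572.

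\bibitem{BHH} G. Ben Arous, D. Z. Huang, and J. Huang. Long random matrices and tensor unfolding. arXiv:2110.10210.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111 (2012), 120--135.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024). arXiv:2201.05142.

\bibitem{CZ} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46 (2018), 60--89.

\bibitem{CP} B. B. Chen and G. M. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when \(p\) and \(n\) both tend to infinity with their ratio converging to zero. \emph{Bernoulli} 18 (2012). arXiv:1211.5479.

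\bibitem{Diaconu} S. Diaconu. Finite rank perturbations of heavy-tailed Wigner matrices. arXiv:2208.02756.

\bibitem{Ding} X. Ding. High dimensional deformed rectangular matrices with applications in matrix denoising. \emph{Bernoulli} 26 (2020), 387--417.

\bibitem{DY} X. Ding and F. Yang. A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. \emph{Ann. Appl. Probab.} 28 (2018), 1679--1738.

\bibitem{Feldman} M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.

\bibitem{Han} Y. Han. Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.

\bibitem{HM} J. Heiny and T. Mikosch. Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. arXiv:1608.06977.

\bibitem{LHZ} Y. Luo, R. Han, and A. R. Zhang. A Schatten-\(q\) low-rank matrix perturbation analysis via perturbation projection error bound. arXiv:2008.01312.

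\bibitem{Noiry} N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.

\bibitem{V} G. Vianna. An exact tail condition for the largest error in estimating a rank-one direction. arXiv:2609.05244 (2026).

\end{thebibliography}

\end{document}
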